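# Multirate Katyusha: Sum-of-Nonconvex Optimization for Every Smoothness Profile

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a subpolynomial factor, the randomized gradient complexity of minimizing a convex sum $f_1+\dots+f_n$ in which every component has its own upper and lower smoothness constants. The result covers every allocation of queries among the components.

If $f_i$ is $L_i$-smooth and is queried $T_i$ times, the optimal error is governed by a norm of the vector $(L_i/T_i^2)_i$. This is the $\ell_\infty$ norm for convex components, the $\ell_2$ norm for arbitrary components, and an explicit intermediate norm in general. For arbitrary components the total complexity therefore scales with $(\sum_iL_i^{2/5})^{5/4}$, which can be polynomially smaller than the bounds given by importance sampling. The algorithm applies momentum along a tree of nested epochs. The lower bounds hold against all randomized first-order algorithms.

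## 1 Introduction

A convex objective often comes as a sum of pieces that are not convex, and these pieces are rarely alike. We study

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\psi(x)+f(x),\qquad f(x)=\sum_{i=1}^nf_i(x)\Big\},\tag{1.1}$$

where $f$ is convex, $\psi$ is a convex proximal term, and the curvature of $f_i$ lies in a given interval $[-b_i,a_i]$. We call the list of pairs $(a_i,b_i)$ the *smoothness profile*. We use a sum in place of an average because the formulas are shorter.

Allen-Zhu's Katyusha X [1] accelerates this problem when all pairs are equal, and uses importance sampling when $a_i=b_i$. A complexity statement for general profiles is left open there [1, footnote 10]. We address that question in a stronger form:

*For a given profile and a given accuracy, how often must each component be queried?*

### 1.1 Motivating Examples

- **PCA.** Shift-and-invert [2] computes the top eigenvector of $\sum_iu_iu_i^\top$ by minimizing quadratics with concave components $-\frac12\langle u_i,x\rangle^2$. Here $a_i=0$ and $b_i=\|u_i\|^2$, so the profile is one-sided and non-uniform.
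- **Distributed optimization.** A server holds a model $h$ of the clients' losses $\phi_i$ and queries the nonconvex differences $\phi_i-h$ [3, 4]. Clients that resemble the model should be contacted less often.
- **Unequal costs.** When some gradients are much more expensive than others, the useful guarantee is a separate query bound for each component.

### 1.2 Known Approaches

Suppose $f_i$ is $L_i$-smooth and $F$ is $\sigma$-strongly convex. Write $\|L\|_p=(\sum_iL_i^p)^{1/p}$. Accelerated bounds have the form $(n+K/\sqrt\sigma)\log\frac1\varepsilon$.

**Importance Sampling.** For convex components the optimal coefficient is $K=\sum_i\sqrt{L_i}$ [5, 6]. For nonconvex components, [1, Section 5] gives $K=n\|L\|_2^{1/2}$ in our normalization. Sampling proportionally to $L_i$ in the same proof gives $K=n^{3/4}\|L\|_1^{1/2}$. Both versions refresh all $n$ gradients at every momentum step.

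**Sliding.** Sliding methods query two functions at their own optimal rates [7], even if one is nonconvex [3]. They freeze the gradient of the slow function while working on the fast one. Freezing is costly for finite sums. A group of $n'$ components of smoothness $L$ has sampling error governed by $\sqrt{n'}L$, but its frozen gradient has bias governed by $n'L$. Lin et al. [4] combine one sampled group with a proximal step on one further function. A general profile requires many sampled groups running at different rates.

**Lower Bounds.** The exponent $3/4$ is known to be necessary under *average* smoothness [8]. Those constructions lose a polynomial factor when each component must obey its own bound, as Zhou [9] points out.

### 1.3 Our Main Result

Let $a_i,b_i\ge0$ and $A=\sum_ia_i>0$. Convexity of $f$ forces the curvature of $f_i$ to be at least $-(A-a_i)$. We therefore decrease $b_i$ if necessary and assume $b_i\le A-a_i$. Put

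$$L_i=a_i+b_i,\qquad B=\sum_ib_i,\qquad M=\min\{A,B\},$$

$$\mathcal S=\Big\{s\in\mathbb R^n:0\le s_i\le L_i,\ \sum_is_i\le M\Big\}.$$

The number $M$ bounds the curvature that can cancel between components, and $s$ distributes that cancellation among them. For budgets $T_i\ge1$, define

$$\boxed{\Lambda(T)=\max_i\frac{L_i}{T_i^2}+\max_{s\in\mathcal S}\Big(\sum_i\frac{L_is_i}{T_i^4}\Big)^{1/2}}\qquad\text{and}\qquad\rho=\frac{2\sum_iT_i}{\min_iT_i}.$$

Let $R$ bound the initial distance to a minimizer.

**Theorem 1** (informal). *For every profile and all budgets, expected error $\Lambda(T)R^2$ is achievable with $2^{O(\sqrt{\log\rho})}T_i$ expected queries to each $f_i$. Every randomized algorithm with $T_i$ expected queries to each $f_i$ has worst-case error $\Omega(\Lambda(T)R^2/\sqrt{\log\rho})$.*

Now let a query to $f_i$ cost $c_i\ge1$. Let $N=\sum_ic_i$ be the cost of a full gradient, and put

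$$\boxed{K=\sum_ic_i\sqrt{L_i}+\max_{s\in\mathcal S}\Big(\sum_ic_i^{4/5}(L_is_i)^{1/5}\Big)^{5/4}.}$$

**Theorem 2** (informal). *Up to a factor $2^{O(\sqrt{\log 2N})}=N^{o(1)}$, the optimal cost of reaching error $\varepsilon\le AR^2/4$ is*

$$N+KR/\sqrt\varepsilon.$$

*Under $\sigma$-strong convexity, cost $N^{o(1)}(N+K/\sqrt\sigma)\log\frac1\varepsilon$ suffices. This is optimal up to the same factor once $K/\sqrt\sigma$ exceeds a constant multiple of $N\log^{1/4}(2N)$.*

For unit costs, the formulas specialize as follows, up to constants.

| Components | $\Lambda(T)$ | $K$ |
|---|---|---|
| convex and $L_i$-smooth | $\lVert(L_i/T_i^2)_i\rVert_\infty$ | $\sum_i\sqrt{L_i}$ |
| arbitrary and $L_i$-smooth | $\lVert(L_i/T_i^2)_i\rVert_2$ | $(\sum_iL_i^{2/5})^{5/4}$ |

For the second row, take $s=b$ and note that at most one $b_i$ was decreased.

*Remark 1.1.* Hölder's inequality gives $\|L\|_{2/5}^{1/2}\le n^{3/4}\|L\|_1^{1/2}\le n\|L\|_2^{1/2}$. For $L_i=i^{-5/2}$ these have orders $\log^{5/4}n$, $n^{3/4}$ and $n$.

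*Remark 1.2.* The difficulty of a component depends on the others. Take $n$ convex $1$-smooth components and add one concave $\beta$-smooth component, with $1\le\beta\le n$. Then $K$ rises from $n$ to $\Theta(n\beta^{1/4})$.

*Remark 1.3.* For $a_i=\ell_1/n$ and $b_i=\ell_2/n$ we get $K=\Theta(\sqrt{n\ell_1}+n^{3/4}(\ell_1\ell_2)^{1/4})$. This contains the rates of Katyusha [10] and Katyusha X.

**The Method.** We sort the components into classes by budget. Every iteration uses an unbiased estimate of the whole gradient, with a separate snapshot for each class. The iterate must then stay close to all snapshots at once, although momentum carries it away from them. We apply momentum on a tree, so that the momentum inherited by an epoch is spent at its start. We also add one proximal anchor per time scale, which pays for the remaining movement inside each epoch.

### 1.4 Our Side Results

Write $\Lambda_A$ and $K_A$ for the quantities defined with $A$ in place of $M$. They equal $\Lambda$ and $K$ when $B\ge A$, which corresponds to the regime $\ell_2\ge\ell_1$ of [1]. Let $k\le1+\log_2\rho$ be the number of distinct values of $\lceil\log_2T_i\rceil$.

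**(1) Few Rates.** With $4T_i$ queries, the error is $O(k^24^k\Lambda_AR^2)$. For bounded $k$ and $B\ge A$, this is optimal up to a constant.

**(2) Quadratics.** With $6T_i$ queries, the error is $O(\sqrt k\,\Lambda_AR^2)$.

**(3) PCA.** Let $\|\sum_iu_iu_i^\top\|=1$. A shift-and-invert system with relative shift $\delta$ takes $\widetilde O(n+\sum_i\|u_i\|^{1/2}/\sqrt\delta)$ row queries. By Hölder's inequality this is at most the bound $\widetilde O(n+n^{3/4}(\sum_i\|u_i\|^2)^{1/4}/\sqrt\delta)$ of [2].

We do not know whether the subpolynomial factor can be made polylogarithmic for general functions. Our lower bounds allow the dimension to be as large as needed.

### 1.5 Other Related Works

The nested averaging extends the two-level scheme of Lan and Ouyang [7]. Mixtures of proximal terms on several time scales appear in the work of Zhang and Jaillet [11] on convex distributed problems. Paying for variance with a Bregman divergence to the snapshot is the idea behind Katyusha [10], and the estimator is a form of SVRG [12].

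The hard instances use creation operators, a standard construction in free probability [13]. Spreading one link of a hard chain over many components also underlies the lower bounds of Peng, Tang and Jia [14] for stationary points. Our reduction from randomized algorithms follows the rotation arguments for a single matrix in [15, 16].

### 1.6 Roadmap

Section 2 fixes the model. Section 3 analyzes mirror descent on many time scales. Section 4 adds momentum and proves the upper bounds. Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. We assume that each $f_i$ is differentiable and

$$-\tfrac{b_i}2\|y-x\|^2\le D_{f_i}(y,x)\le\tfrac{a_i}2\|y-x\|^2\qquad\text{for all }x,y.$$

The sum $f$ is convex, and hence $A$-smooth. The function $\psi$ is proper, closed and convex, and its proximal map is free. A minimizer $x^*$ exists with $\|x_0-x^*\|\le R$.

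A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Algorithms know the profile and may choose their queries by any measurable randomized rule. Budgets and costs are bounds in expectation that must hold on every instance.

We will use $L_i\le A$ and

$$A\le\sum_iL_i\le\Lambda(T)\Big(\sum_iT_i\Big)^2.\tag{2.2}$$

### 2.2 A Variance Bound

For $C\subseteq[n]$, let $L(C)=\max_{i\in C}L_i$ and $V(C)=\max_{s\in\mathcal S}\sum_{i\in C}L_is_i$. Both are zero for empty $C$. Define $V_A$ and $V_B$ by replacing $M$ with $A$ and $B$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *The sum $\sum_{i\in C}\|\nabla f_i(x)-\nabla f_i(y)\|^2$ is at most each of*

$$4V_A(C)\|x-y\|^2\qquad\text{and}\qquad4V(C)\|x-y\|^2+4L(C)D_f(y,x).$$

### 2.3 Hardy's Inequality

**Fact 2.2** ([17, Theorem 332]). *Let $\beta_j>0$, and let $\hat v_j$ be the $\beta$-weighted mean of the vectors $v_1,\dots,v_j$. Then $\sum_j\beta_j\|\hat v_j\|^2\le4\sum_j\beta_j\|v_j\|^2$.*

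## 3 Mirror Descent on Many Time Scales

Give the iterations $t=1,\dots,J$ positive weights $\alpha_t$ that sum to one. For each $l=0,\dots,m$, partition the iterations into intervals called *epochs*. The epochs of level $0$ are single iterations. Let $\nu_l(t)$ be the level-$l$ epoch containing $t$.

For an interval $\nu$, let $\alpha_\nu=\sum_{t\in\nu}\alpha_t$, and let $\bar z_\nu$ be the weighted mean of the iterates $z_t$ in $\nu$. Put $\pi_{t,l}=\alpha_t/\alpha_{\nu_l(t)}$. The *anchor* $w_{t,l}$ is the mean $\bar z$ of the level-$l$ epoch preceding $\nu_l(t)$, or $x_0$ if there is none. In particular $w_{t,0}=z_{t-1}$, where $z_0=x_0$.

Given weights $\lambda_l>0$ and vectors $g_t$, set

$$z_t=\arg\min_z\Big\{\langle g_t,z\rangle+\psi(z)+\sum_{l=0}^m\frac{\lambda_l}{2\alpha_{\nu_l(t)}}\|z-w_{t,l}\|^2\Big\}.\tag{3.1}$$

This is one proximal step. Define the *movement* at level $l$ by

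$$S_l=\sum_t\pi_{t,l}\|z_t-w_{t,l}\|^2.$$

**Lemma 3.1.** *For every $u\in\operatorname{dom}\psi$,*

$$\sum_t\alpha_t\big(\langle g_t,z_t-u\rangle+\psi(z_t)-\psi(u)\big)\le\frac12\sum_{l=0}^m\lambda_l\big(\|x_0-u\|^2-S_l\big).$$

*Proof.* By strong convexity of the objective in (3.1), the $t$-th term on the left is at most

$$\frac12\sum_l\lambda_l\pi_{t,l}\big(\|w_{t,l}-u\|^2-\|z_t-u\|^2-\|z_t-w_{t,l}\|^2\big).$$

Within a level-$l$ epoch $\nu$, the $\pi_{t,l}$ sum to one, and $\sum_{t\in\nu}\pi_{t,l}\|z_t-u\|^2\ge\|\bar z_\nu-u\|^2$. Since $\bar z_\nu$ is the next anchor, the first two terms telescope. □

**Interpretation.** Ordinary mirror descent gains only $S_0$. Bounding the movement over an epoch by $S_0$ loses a factor of the epoch length. Lemma 3.1 gains the movement on every scale, and the prices of the scales add.

## 4 Acceleration

Identify the iterations, in order, with the leaves of a tree in which every node of depth $h-1$ has $r_h$ children. Write $\nu j$ for the $j$-th child of $\nu$, and $t|h$ for the depth-$h$ ancestor of a leaf $t=(j_1,j_2,\dots)$.

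Let $\tau_j=(2j-1)/j^2$. At the root, set $\alpha=\theta=1$ and $X(z)=z$. For a node $\nu$ with $r$ children, set

$$\alpha_{\nu j}=\frac{2j-1}{r^2}\alpha_\nu,\qquad\theta_{\nu j}=\tau_j\theta_\nu,\qquad X_{\nu j}(z)=\tau_jX_\nu(z)+(1-\tau_j)y_{\nu(j-1)}.\tag{4.1}$$

The last term is absent for $j=1$, because $\tau_1=1$. The *output* of a leaf is $y_t=X_t(z_t)$. The output of any other node is that of its last child.

The weights of the children sum to $\alpha_\nu$, in agreement with Section 3. The affine map $X_\nu$ has slope $\theta_\nu$. At depth $l$,

$$\alpha_\nu\theta_\nu\le q_l:=\prod_{h\le l}\frac4{r_h^2}.\tag{4.2}$$

Write $q$ for this bound at the leaves.

---

**Algorithm 1** `MultirateKatyusha`

**Input:** $x_0$, a tree, epochs and weights $\lambda_0,\dots,\lambda_m$, a partition $C_1,\dots,C_m$ of $[n]$, and a snapshot rule.

For $t=1,\dots,J$:

1. Set $x_t=X_t(z_{t-1})$, and choose snapshots $\tilde x_{t,1},\dots,\tilde x_{t,m}$ by the rule.
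2. For $i\in C_l$, draw independent variables $\delta_{t,i}\sim\mathrm{Bernoulli}(\pi_{t,l})$.
3. Set
$$g_t=\sum_{l=1}^m\sum_{i\in C_l}\Big[\nabla f_i(\tilde x_{t,l})+\frac{\delta_{t,i}}{\pi_{t,l}}\big(\nabla f_i(x_t)-\nabla f_i(\tilde x_{t,l})\big)\Big].$$
4. Compute $z_t$ by (3.1), and set $y_t=X_t(z_t)$.

**Return** $y_J$.

---

Snapshot gradients are stored. Apart from them, each component is queried once per epoch of its level, in expectation.

Let $\bar z_{\nu,\le j}$ be the weighted mean of the iterates below the first $j$ children of $\nu$.

**Fact 4.1.** *We have $y_{\nu j}=X_\nu(\bar z_{\nu,\le j})$ and $X_{\nu j}(z)=X_\nu\big(\tau_jz+(1-\tau_j)\bar z_{\nu,\le j-1}\big)$.*

*Proof.* We show $y_\nu=X_\nu(\bar z_\nu)$ by induction on the height of $\nu$. This holds at leaves. If it holds for the children of $\nu$, both claims follow by induction on $j$ from (4.1) and $\bar z_{\nu,\le j}=\tau_j\bar z_{\nu j}+(1-\tau_j)\bar z_{\nu,\le j-1}$. Taking the last child completes the induction. □

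### 4.1 The Core Lemma

Unrolling (4.1) gives a convex combination

$$X_\nu(z)=\theta_\nu z+\sum_\mu\gamma_{\nu\mu}y_\mu,$$

where $\mu$ ranges over the immediate left siblings of $\nu$ and of its ancestors. Put $W_\nu=\alpha_\nu/\theta_\nu$, and define

$$G_t=W_t\sum_\mu\gamma_{t\mu}D_f(y_\mu,x_t)\ge0,\qquad\mathcal E_l=\sum_t\alpha_t\alpha_{\nu_l(t)}\sum_{i\in C_l}\|\nabla f_i(x_t)-\nabla f_i(\tilde x_{t,l})\|^2.$$

**Lemma 4.2.** *If $\lambda_0\ge4Aq$, then*

$$\mathbb E F(y_J)-F(x^*)\le\frac{R^2}2\sum_{l=0}^m\lambda_l+\mathbb E\Big[\frac2{\lambda_0}\sum_{l=1}^m\mathcal E_l-\frac14\sum_{l=0}^m\lambda_lS_l-\sum_tG_t\Big].$$

*Proof.* Let $\Psi_\nu=W_\nu\sum_\mu\gamma_{\nu\mu}F(y_\mu)$ and $\Delta_\nu=W_\nu F(y_\nu)-\Psi_\nu$. For a node with $r$ children, $W_{\nu j}=(j/r)^2W_\nu$. Hence (4.1) gives

$$\Psi_{\nu j}=\frac{2j-1}{r^2}\Psi_\nu+W_{\nu(j-1)}F(y_{\nu(j-1)}),$$

with the last term zero for $j=1$. Summing over $j$ gives $\sum_j\Delta_{\nu j}=\Delta_\nu$. Therefore $F(y_J)=\sum_t\Delta_t$.

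The function $\varphi_t(x)=F(x)-D_f(x,x_t)$ is $\psi$ plus the linearization of $f$ at $x_t$. It is convex and at most $F$. Since $y_t-x_t=\theta_t(z_t-z_{t-1})$, smoothness of $f$ and convexity of $\varphi_t$ give

$$\Delta_t\le\alpha_t\varphi_t(z_t)+\frac{Aq}2\|z_t-z_{t-1}\|^2-G_t.$$

Sum this over $t$ and use $F(x^*)\ge\sum_t\alpha_t\varphi_t(x^*)$:

$$F(y_J)-F(x^*)\le\sum_t\alpha_t\big(\langle\nabla f(x_t),z_t-x^*\rangle+\psi(z_t)-\psi(x^*)\big)+\frac{\lambda_0}8S_0-\sum_tG_t.$$

The error $\xi_t=g_t-\nabla f(x_t)$ has conditional mean zero, so $\mathbb E\langle\xi_t,z_{t-1}-x^*\rangle=0$. Young's inequality gives

$$-\alpha_t\langle\xi_t,z_t-z_{t-1}\rangle\le\frac{2\alpha_t^2}{\lambda_0}\|\xi_t\|^2+\frac{\lambda_0}8\|z_t-z_{t-1}\|^2.$$

Independence of the samples gives $\mathbb E\sum_t\alpha_t^2\|\xi_t\|^2\le\mathbb E\sum_l\mathcal E_l$. Now substitute $\nabla f(x_t)=g_t-\xi_t$ and apply Lemma 3.1. □

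### 4.2 The General Theorem

Take a tree of depth $m+1$. For $1\le l\le m$, let the level-$l$ epochs be its nodes of depth $l$.

**Snapshot rule.** If $t$ is the first leaf of $t|l$, set $\tilde x_{t,l}=x_t$. Otherwise, let $h>l$ be the smallest index with $j_h\ge2$. Let $\tilde x_{t,l}$ be the output of the immediate left sibling of $t|h$.

This rule controls both terms in the second bound of Lemma 2.1.

**Lemma 4.3.** *For $1\le l\le m$,*

$$\alpha_t\alpha_{t|l}D_f(\tilde x_{t,l},x_t)\le3q_lG_t,\tag{4.3}$$

$$\sum_t\alpha_t\alpha_{t|l}\|x_t-\tilde x_{t,l}\|^2\le56q_l^2(S_0+mS_l).\tag{4.4}$$

*Inequality (4.4) also holds for the rule $\tilde x_{t,l}=X_{t|l}(w_{t,l})$.*

*Proof.* Under the first rule, first leaves contribute zero. For another leaf, let $h$ be as in the rule. The coefficient of $D_f(\tilde x_{t,l},x_t)$ in $G_t$ is

$$\frac{\alpha_t}{\theta_{t|(h-1)}}\cdot\frac{1-\tau_{j_h}}{\tau_{j_h}}\ge\frac{\alpha_t}{3\theta_{t|l}}.$$

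Together with (4.2), this gives (4.3).

For every $h>l$ with $j_h\ge2$, let $v_{t,h}=\bar z_{t|(h-1),\le j_h-1}$. By Fact 4.1, both $x_t$ and $\tilde x_{t,l}$ are images under $X_{t|l}$ of convex combinations of $z_{t-1}$, $w_{t,l}$ and the $v_{t,h}$. This holds for either rule. Hence

$$\|x_t-\tilde x_{t,l}\|^2\le4\theta_{t|l}^2\Big(\|z_{t-1}-w_{t,l}\|^2+\sum_{h>l:\,j_h\ge2}\|v_{t,h}-w_{t,l}\|^2\Big).$$

Multiply by $\alpha_t\alpha_{t|l}=\pi_{t,l}\alpha_{t|l}^2$ and sum over $t$. The factor in front is at most $4q_l^2$. The first term in the parentheses has $\pi_{t,l}$-weighted sum at most $2S_0+2S_l$.

For the other terms, fix $h$ and a node $\nu$ of depth $h-1$. The anchor $w=w_{t,l}$ is constant below $\nu$. Using $\alpha_{\nu j}\le3\alpha_{\nu(j-1)}$, Fact 2.2 and Jensen's inequality,

$$\sum_{j\ge2}\alpha_{\nu j}\|\bar z_{\nu,\le j-1}-w\|^2\le12\sum_j\alpha_{\nu j}\|\bar z_{\nu j}-w\|^2\le12\sum_{t\in\nu}\alpha_t\|z_t-w\|^2.$$

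Thus each of the at most $m$ values of $h$ contributes at most $12S_l$. This proves (4.4). □

**Theorem 4.4.** *Let $m=\lceil\sqrt{\log_2\rho}\,\rceil$ and $r=2^m$. Algorithm 1 can be configured to make at most $2(mr+1)T_i$ expected queries to each $f_i$, and at most $2r^2\sum_iT_i$ proximal steps, with*

$$\mathbb E F(y_J)-F(x^*)\le43m^2r^4\Lambda(T)R^2.$$

*Proof.* Let $T_{\min}=\min_iT_i$. Choose $r_1=\lceil T_{\min}\rceil$ and $r_2=\dots=r_{m+1}=r$. Put

$$C_l=\{i:r^{l-1}\le T_i/T_{\min}<r^l\}.$$

These classes cover $[n]$, because $\rho\le r^m\le\rho r^2/2$. The same inequality bounds the number of leaves. A component $i\in C_l$ has at most $2T_i$ epochs, each with at most $1+m(r-1)\le mr$ snapshots. This gives the query bound.

Let $\Gamma=r^4\Lambda(T)$. For $i\in C_l$ we have $q_l\le4^mr^2/T_i^2=r^4/T_i^2$. Also $q\le r^2/(\sum_iT_i)^2$. With (2.2), these give

$$q_lL(C_l)\le\Gamma,\qquad q_l^2V(C_l)\le\Gamma^2,\qquad Aq\le\Gamma.\tag{4.5}$$

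Lemmas 2.1 and 4.3 now imply

$$\sum_{l=1}^m\mathcal E_l\le224m\Gamma^2\sum_{l=0}^mS_l+12m\Gamma\sum_tG_t.$$

Take every $\lambda_l=43m\Gamma$. Since $448/43<43/4$ and $24<43$, the bracket in Lemma 4.2 is nonpositive. The error is at most $\frac{m+1}2\cdot43m\Gamma R^2\le43m^2\Gamma R^2$. □

Multiplying all budgets by $7mr^2$ preserves $\rho$ and divides $\Lambda$ by $49m^2r^4$. This proves the upper bound in Theorem 1.

### 4.3 Few Rates and Quadratics

**Theorem 4.5.** *Let $k$ be the number of distinct values of $\lceil\log_2T_i\rceil$.*

*(a) Expected error $172k^24^k\Lambda_A(T)R^2$ is achievable with $4T_i$ expected queries to each $f_i$.*

*(b) If every $f_i$ is quadratic, expected error $80\sqrt k\,\Lambda_A(T)R^2$ is achievable with $6T_i$ expected queries to each $f_i$.*

*Proof.* Round the budgets up to powers of two, $P_1<\dots<P_k$. Let $C_1,\dots,C_k$ be the corresponding classes, and set $m=k$. Then $V_A(C_l)\le P_l^4\Lambda_A^2$. In both parts we use the first bound of Lemma 2.1.

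(a) Take $r_1=P_1$, $r_l=P_l/P_{l-1}$ and $r_{k+1}=\lceil\sum_iT_i/P_k\rceil$. Use the snapshot $X_{t|l}(w_{t,l})$, which is constant on each epoch. A component in $C_l$ gets at most $2P_l$ expected queries. The last two bounds in (4.5) hold with $V_A$ and $\Gamma=4^{k+1}\Lambda_A$. The proof of Theorem 4.4 applies, and (4.3) is not needed.

(b) Use a tree of depth one, with $J$ the smallest power of two that is at least $\sum_iT_i$. Let level $l$ consist of $P_l$ epochs of equal length. In the $j$-th such epoch $\nu=(t_0,t_1]$, use the moving snapshot

$$\tilde x_{t,l}=\frac{t_0^2}{t^2}y_{t_0}+\Big(1-\frac{t_0^2}{t^2}\Big)w_{t,l},$$

where $y_0=x_0$. Gradients are affine, so two queries per epoch determine all snapshot gradients of a component. Its expected number of queries is at most $3P_l$.

Let $\hat z_t$ be the weighted mean of $z_{t_0+1},\dots,z_t$. Fact 4.1 gives

$$x_t-\tilde x_{t,l}=(1-t_0^2/t^2)(\hat z_t-w_{t,l})-\tau_t(z_t-z_{t-1}).$$

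Both coefficients are at most $1-t_0^2/t_1^2=\tau_j$, and $\alpha_\nu\tau_j\le4/P_l^2$. By Fact 2.2,

$$\mathcal E_l\le128\Lambda_A^2(4S_l+S_0).$$

Choose $\lambda_0=32\sqrt k\,\Lambda_A$ and $\lambda_l=128\Lambda_A/\sqrt k$ for $l\ge1$. Then $\lambda_0\ge4Aq$ by (2.2), and the bracket in Lemma 4.2 is nonpositive. □

### 4.4 Choosing the Budgets

Let $s^*$ maximize $\sum_ic_i^{4/5}(L_is_i)^{1/5}$ over $\mathcal S$. Put

$$t_i=(L_is_i^*/c_i)^{1/5},\qquad\Phi=\sum_ic_it_i,\qquad\text{so that}\qquad K=\sum_ic_i\sqrt{L_i}+\Phi^{5/4}.\tag{4.6}$$

**Lemma 4.6.** *For every $\lambda>0$ there are budgets with $\Lambda(T)\le\lambda$, $\rho\le4N$ and $\sum_ic_iT_i\le N+3K/\sqrt\lambda$. The same holds for $\Lambda_A$ and $K_A$.*

*Proof.* Suppose $M>0$. The function $s\mapsto s^{1/5}$ has infinite slope at zero, so $s_i^*>0$ whenever $L_i>0$. First-order optimality of $s^*$ gives

$$\sum_{i:L_i>0}\frac{L_is_i}{t_i^4}=\sum_{i:L_i>0}c_it_i\frac{s_i}{s_i^*}\le\Phi\qquad\text{for all }s\in\mathcal S.$$

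If $M=0$, the second term of $\Lambda$ vanishes. In either case, take

$$T_i=1+\sqrt{2/\lambda}\,\big(\sqrt{L_i}+\Phi^{1/4}t_i+K/N\big).$$

Each term of $\Lambda(T)$ is at most $\lambda/2$. Finally,

$$\sum_iT_i\le\sum_ic_iT_i=N+2K\sqrt{2/\lambda}\le2N\min_iT_i.\qquad\square$$

**Corollary 4.7.** *Let $\chi=2^{O(\sqrt{\log2N})}$. Expected error $\varepsilon$ is achievable at expected cost $\chi(N+KR/\sqrt\varepsilon)$. If $F$ is $\sigma$-strongly convex and $\varepsilon\le1/2$, then $\mathbb E\|x-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ is achievable at expected cost*

$$\chi\big(N+K/\sqrt\sigma\big)\log\tfrac1\varepsilon.$$

*For quadratic components, cost $O\big((N+K_A\log^{1/4}(2N)/\sqrt\sigma)\log\frac1\varepsilon\big)$ also suffices.*

*Proof.* Combine Lemma 4.6 with the upper bound of Theorem 1. Take $\lambda=\varepsilon/R^2$ for the first claim. With $\lambda=\sigma/4$, each run halves the expected squared distance to $x^*$, and we restart. For quadratics, use Theorem 4.5(b) with $k\le\log_2(8N)$. □

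**Corollary 4.8.** *Let $\Sigma=\sum_{i=1}^nu_iu_i^\top$ have norm one, and let $0<\delta\le1$. A linear system in $(1+\delta)I-\Sigma$ can be solved to expected relative squared error $\varepsilon\le1/2$ with*

$$O\Big(\Big(n+\frac{\log^{1/4}(2n)}{\sqrt\delta}\sum_i\|u_i\|^{1/2}\Big)\log\frac1\varepsilon\Big)$$

*expected row queries.*

*Proof.* Use the $n$ concave row components, and one component for the identity and linear terms. Then $A=1+\delta$ and $\sigma=\delta$. Hölder's inequality and $L_i\le A$ give $K_A\le2A^{1/4}\sum_iL_i^{1/4}$. The extra component is absorbed because $\sum_i\|u_i\|^{1/2}\ge1$. □

## 5 Lower Bounds

All hard instances are quadratic, with $\psi=0$ and $x_0=0$. They have the form $f_i(x)=\frac12\langle x,H_ix\rangle-\frac1n\langle v,x\rangle$, except in the final step of Theorem 5.5. Write $H=\sum_iH_i$.

For a sequence $I$ of component indices, define the *reachable space* by

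$$\mathcal K_\emptyset=\operatorname{span}(v),\qquad\mathcal K_{(I,i)}=\mathcal K_I+H_i\mathcal K_I.$$

Let $\hat T_i$ count the occurrences of $i$ in $I$. The following reduction is proved in Appendix B.

**Lemma 5.1.** *Fix a finite-dimensional instance with $H\succ0$ and minimizer $x^*\ne0$, and fix an integer $J$. There is a random quadratic instance with the same spectra of all $H_i$ and of $H$, and the same $\|x^*\|$, with the following property. For every algorithm, with probability at least $3/4$, either it makes more than $J$ queries, or its squared distance to the minimizer is at least $\frac12\operatorname{dist}(x^*,\mathcal K_I)^2$, where $I$ is its index sequence.*

### 5.1 A Hard Tree

Let $\omega>0$, and let $p$ be a probability vector on $[n]$. Call $(\omega,p)$ *admissible* in either of two cases:

1. $p$ is concentrated on one index $i$, and $\omega=L_i/5$.
2. For some $s\in\mathcal S$ with $V=\sum_iL_is_i>0$, we have $p_i=L_is_i/V$, $\omega=\sqrt V/100$, and $L_i\le2\sqrt V$ on the support of $p$.

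**Lemma 5.2.** *Let $(\omega,p)$ be admissible and $0<\sigma\le\omega$. There is an instance on a Hilbert space with $-b_i\preceq H_i\preceq a_i$, $H\succeq\sigma$ and $\|x^*\|=1$ such that, for every $I$,*

$$\operatorname{dist}(x^*,\mathcal K_I)^2\ge\frac1{50}\exp\Big(-1100\sqrt{\sigma/\omega}\sum_ip_i\hat T_i\Big).$$

*Proof.* Take an orthonormal basis $e_w$ indexed by finite words over the support of $p$. Let $E_ie_w=e_{wi}$. These maps are isometries, and $\sum_iE_iE_i^*=1-e_\emptyset e_\emptyset^*$. Here scalars denote multiples of the identity. For numbers $\omega_i\in[\omega/2,3\omega/2]$ chosen below, set

$$\begin{aligned}H&=\sigma+\omega e_\emptyset e_\emptyset^*+\sum_i\omega_i(E_i-\sqrt{p_i})(E_i-\sqrt{p_i})^*\\&=\kappa+\sum_i\big[(\omega_i-\omega)E_iE_i^*-\omega_i\sqrt{p_i}(E_i+E_i^*)\big],\end{aligned}\tag{5.1}$$

where $\kappa=\sigma+\omega+\sum_i\omega_ip_i\in[0,4\omega]$. The first line shows $H\succeq\sigma$.

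**Splitting $H$.** In case 1, take $\omega_i=\omega$, so that $H\preceq5\omega=L_i$. Set $H_i=H-b_i$. Let the other $H_j$ be scalars in $[0,a_j]$ that sum to $b_i$. This is possible because $b_i\le A-a_i$.

In case 2, use the upper signs below if $B\le A$, and the lower signs otherwise. On the support of $p$, put

$$l_i=\frac{L_i}{400},\qquad\omega_i=\omega\pm l_i,\qquad s_i'=\frac{\omega_i^2p_i}{l_i},\qquad Z_i=\big(\sqrt{l_i}E_i\mp\sqrt{s_i'}\big)\big(\sqrt{l_i}E_i\mp\sqrt{s_i'}\big)^*.$$

Elsewhere, put $Z_i=0$ and $s_i'=0$. We have $l_i\le\omega/2$ and $s_i'\le0.09s_i$. Hence $0\preceq Z_i\preceq L_i/4$, and (5.1) reads

$$H=\pm\sum_iZ_i+\Big(\kappa\mp\sum_is_i'\Big).$$

Moreover $\sum_is_i'\le0.09M$, and $\kappa\le0.04A$ because $V\le A^2$. We take $H_i=\pm Z_i+\gamma_i$, with scalars $\gamma_i$ that sum to $\kappa\mp\sum_is_i'$. Such scalars can respect the profile:

- If $B\le A$, any $\gamma_i\in[-b_i,a_i-L_i/4]$ is allowed. The possible sums include $[-B,A/2]$.
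- If $B>A$, any $\gamma_i\in[-b_i+L_i/4,a_i]$ is allowed. The possible sums include $[0,A]$.

**The minimizer.** Let $\eta>0$ solve $\sum_jp_j\eta^2/(\omega_j+\eta)=\sigma$. Then $\eta^2\le\sigma(3\omega/2+\eta)$, so $\eta\le2\sqrt{\sigma\omega}$. Put

$$\zeta_i=\frac{\sqrt{p_i}\,\omega_i}{\omega_i+\eta},\qquad Q=\sum_i\zeta_i^2.$$

Then $(1+4\sqrt{\sigma/\omega})^{-2}\le Q<1$. In particular $Q\ge1/25$ and $Q\ge e^{-8\sqrt{\sigma/\omega}}$. Define the unit vector $x^*$ by $x^*_{i_1\dots i_h}=\sqrt{1-Q}\,\zeta_{i_1}\cdots\zeta_{i_h}$. At a nonempty word $wi$, equation (5.1) gives

$$\frac{(Hx^*)_{wi}}{x^*_{wi}}=\kappa+(\omega_i-\omega)-(\omega_i+\eta)-\sum_j\frac{p_j\omega_j^2}{\omega_j+\eta}=\sigma-\sum_j\frac{p_j\eta^2}{\omega_j+\eta}=0.$$

So $v=Hx^*$ is a multiple of $e_\emptyset$.

**Reachable words.** The operator $H_i$ can only keep a word, append $i$, or delete a final $i$. Thus $\mathcal K_I$ is supported on subsequences of $I$.

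Put $U=\sum_ip_i\hat T_i$. The squared mass of $x^*$ on all words of length $h$ is $(1-Q)Q^h$. Since $\zeta_i^2\le p_i$, its squared mass on the length-$h$ subsequences of $I$ is at most $(1-Q)U^h/h!$. For $h\ge h_0=\lfloor2eU/Q\rfloor+1$, we have $U^h/h!\le(eU/h)^h\le Q^h/2$. The unreachable squared mass is therefore at least

$$\tfrac12Q^{h_0}\ge\tfrac1{50}Q^{50eU}\ge\tfrac1{50}e^{-1100U\sqrt{\sigma/\omega}}.\qquad\square$$

**Proposition 5.3.** *Take finitely many admissible pairs $(\omega^a,p^a)$ with $\omega^a\ge\sigma>0$, and probability weights $w_a$. Define*

$$Y=\sum_aw_a\sqrt{\sigma/\omega^a}\sum_ip_i^a\hat T_i.$$

*Suppose an algorithm has a bounded expected number of queries and $\mathbb EY\le\bar Y$ on all $\sigma$-strongly convex instances with the given profile and $\|x^*\|\le R$. Then on one such instance,*

$$\mathbb E\|x-x^*\|^2\ge\Omega\big(R^2e^{-O(\bar Y)}\big).$$

*Proof.* Take the direct sum of the instances from Lemma 5.2, scaling the $a$-th minimizer by $\sqrt{w_a}$. Jensen's inequality gives $\operatorname{dist}(x^*,\mathcal K_I)^2\ge e^{-1100Y}/50$.

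Let the integer $J$ be at least four times the bound on the expected number of queries. Compress all operators to words of length at most $h$. This preserves the curvature bounds and the support property. The new minimizer is the $H$-orthogonal projection of $x^*$, so it tends to $x^*$ as $h\to\infty$. For large $h$, the distance bound therefore holds up to a factor of two for all $I$ of length at most $J$. Rescale the minimizer to norm $R$.

Now apply Lemma 5.1. By Markov's inequality, with probability at least $1/2$ the algorithm makes at most $J$ queries and has $Y\le4\bar Y$. So the claimed distance bound holds with probability at least $1/4$. Some fixed instance attains the resulting expectation. □

### 5.2 Budgets and Costs

**Theorem 5.4.** *Every algorithm with expected budgets $T_i\ge1$ has expected error $\Omega(\Lambda(T)R^2/\sqrt k)$ on some quadratic instance, where $k$ is as in Theorem 4.5.*

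*Proof.* We find an admissible pair and $P\ge1$ such that $T_i\le P$ on the support of $p$, and $\omega/P^2=\Omega(\Lambda/\sqrt k)$.

If the first term of $\Lambda$ is the larger one, use case 1 at its maximizing index. Otherwise, one of the classes of Theorem 4.5 has $\sqrt{V(C_l)}/P_l^2=\Omega(\Lambda/\sqrt k)$. If some $i\in C_l$ has $L_i>\sqrt{V(C_l)}$, use case 1 at $i$. If none does, use case 2 with a maximizer of $V(C_l)$ supported on $C_l$.

Apply Proposition 5.3 with $\sigma=\omega/P^2$ and $\bar Y=1$. The error is at least $\frac\sigma2\mathbb E\|x-x^*\|^2=\Omega(\sigma R^2)$. □

**Theorem 5.5.** *Let $K'=K/\log^{1/4}(2N)$. There is a universal $c>0$ such that the following hold for every profile and all costs.*

*(a) For $\varepsilon\le AR^2/4$, expected error $\varepsilon$ requires expected cost $\Omega(N+K'R/\sqrt\varepsilon)$.*

*(b) For $\sqrt\sigma\le cK'/N$ and $\varepsilon\le c$, reaching $\mathbb E\|x-x^*\|^2\le\varepsilon R^2$ on $\sigma$-strongly convex instances requires expected cost $\Omega\big(\frac{K'}{\sqrt\sigma}\log\frac1\varepsilon\big)$.*

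*Proof.* Write $N(C)=\sum_{i\in C}c_i$. We first construct disjoint sets $C^a$ and admissible pairs such that

$$p_i^a=\frac{c_i}{N(C^a)}\ \text{ for }i\in C^a,\qquad\sum_aN(C^a)\sqrt{\omega^a}=\Omega(K').\tag{5.2}$$

If $\sum_ic_i\sqrt{L_i}\ge K/2$, singletons suffice. Otherwise $\Phi^{5/4}\ge K/2$, in the notation of (4.6). Discard the indices with $t_i<\Phi/(2N)$, which contribute at most $\Phi/2$. Since $t_i\le\Phi$, the rest form $O(\log2N)$ dyadic classes $C=\{i:t\le t_i<2t\}$.

For such a class, put $\Phi_C=\sum_{i\in C}c_it_i$ and $V=N(C)t^5$. Then $N(C)V^{1/4}\ge(\Phi_C/2)^{5/4}$. There are two possibilities.

- The indices with $L_i>\sqrt V$ carry at least half of $N(C)$. Use them as singletons.
- The other indices carry at least half of $N(C)$. Use them as one set, with $s_i=c_it^5/L_i\le s_i^*$. Their sum $\sum L_is_i$ is at least $V/2$, so case 2 applies.

Either way, the class contributes $\Omega(\Phi_C^{5/4})$. Summing over classes and applying the power mean inequality proves (5.2).

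Given $\sigma$, discard the pairs with $\omega^a<\sigma$. The remaining sum in (5.2) is $\hat K\ge\Omega(K')-N\sqrt\sigma$. If $\hat K>0$, choose $w_a=N(C^a)\sqrt{\omega^a}/\hat K$. Then

$$Y\le\frac{\sqrt\sigma}{\hat K}\sum_ic_i\hat T_i.$$

Proposition 5.3 now gives (b). For (a), take $\sigma$ to be a sufficiently large constant multiple of $\varepsilon/R^2$. The same proposition shows that the cost is at least $\Omega(K'R/\sqrt\varepsilon)-O(N)$.

It remains to show that the cost in (a) exceeds $N/4$. Start from $f_i(x)=a_ix^2/2$ on $\mathbb R$. Choose an index $i$ with probability $c_i/N$, and add $\pm ARx$ to that component with a uniform sign. Couple the run with a run on the unmodified instance. If the expected cost is at most $N/4$, the chosen index is never queried with probability at least $3/4$. On that event the output is independent of the sign. The expected error is then at least $3AR^2/8>\varepsilon$. □

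# Appendix

## A Proof of Lemma 2.1

A convex $L$-smooth function $g$ satisfies $\|\nabla g(x)-\nabla g(y)\|^2\le2LD_g(y,x)$ [18, Theorem 2.1.5]. Assume $x\ne y$, and put $h=\|x-y\|^2/2$.

First take $g_i=\frac{a_i}2\|\cdot\|^2-f_i$ and $d_i=D_{g_i}(y,x)$. Each $g_i$ is convex and $L_i$-smooth, so

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le4L_id_i+4a_i^2h.$$

We have $0\le d_i\le L_ih$ and $\sum_id_i=Ah-D_f(y,x)\le Ah$. Thus both $(d_i/h)_i$ and $(a_i)_i$ are feasible in the definition of $V_A$. Since $a_i^2\le L_ia_i$, summing over $C$ gives $8V_A(C)h$. This is the first bound, and it implies the second when $M=A$.

When $M=B$, take $g_i=f_i+\frac{b_i}2\|\cdot\|^2$ instead. The displayed inequality holds with $b_i$ in place of $a_i$, and now $\sum_id_i=Bh+D_f(y,x)$. Split each $d_i$ proportionally as $d_i=s_ih+d_i'$, with $\sum_is_i=B$ and $\sum_id_i'=D_f(y,x)$. Both $s$ and $b$ lie in $\mathcal S$. Summing over $C$ gives $8V_B(C)h+4L(C)D_f(y,x)$. □

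## B Proof of Lemma 5.1

Let the instance have dimension $d$, and put $D=8d(J+1)$. On the space of $d\times D$ matrices, use the operators $X\mapsto H_iX$ and the linear term $ve_1^\top$. The minimizer is $x^*e_1^\top$. Rotate this instance by a Haar-random orthogonal map $U$ of $\mathbb R^{dD}$. Give the algorithm the rotated linear term, and stop it if it attempts query $J+1$.

We expose $U$ gradually, starting with $U(ve_1^\top)$. At any time, $U^\top$ has been exposed on a subspace $\mathcal V$. Conditionally on the past, it is a uniformly random isometry from $\mathcal V^\perp$ to $(U^\top\mathcal V)^\perp$.

When the algorithm submits a query or output $x\notin\mathcal V$, expose $U^\top$ on the component of $x$ orthogonal to $\mathcal V$. Its direction can be generated by projecting a fresh standard Gaussian matrix onto $(U^\top\mathcal V)^\perp$ and normalizing. For a query $(i,x)$, next expose $U$ on $H_iU^\top x$. This determines the gradient and the value, and preserves the conditional uniformity above.

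By induction, each unrotated query, and the unrotated output, is a linear combination of $ve_1^\top$, independent Gaussian matrices $\Xi_1,\dots,\Xi_{J+1}$, and the products $H_{i_s}U^\top x_s$ from earlier queries.

Let $\xi$ be the projection of $e_1$ onto $\bigcap_t\ker\Xi_t$. By rotational symmetry, $\mathbb E(1-\|\xi\|^2)\le d(J+1)/D=1/8$. So $\|\xi\|^2\ge1/2$ with probability at least $3/4$.

On this event, the linear map $X\mapsto X\xi/\|\xi\|^2$ has norm at most $\sqrt2$. It annihilates every $\Xi_t$, commutes with multiplication by every $H_i$, and sends $ve_1^\top$ to $v$. It therefore maps the unrotated output into $\mathcal K_I$, and it maps the minimizer to $x^*$. The distance bound follows. □
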